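# Critical growth rates of the information in generalized non-linear models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper we ask how much Fisher information a regression model needs for first order likelihood theory to hold, whatever the sequence of covariates. Let $\nu_n$ be the smallest eigenvalue of the information from $n$ observations. For a generalized linear model with bounded covariates it is enough that $\nu_n\to\infty$, however slowly. This follows from Theorem 5.1 in Chapter 4 of Skovgaard (1990), a chapter that we cite as [S]; for natural links see also Fahrmeir and Kaufmann (1985). The non-linear version, [S, Theorem 12.1], has a further condition involving a constant that is often infinite. We determine how far the linear result extends.

We consider independent observations from an analytic reference model with one real parameter and no dispersion parameter. The reference parameter is an analytic function $a(x,\theta)$ of $\theta\in\mathbf R^p$ and of a non-random covariate vector $x$ in a compact connected region. The gradients of $a$ with respect to $\theta$ are assumed to be non-zero and to span $\mathbf R^p$. Our two main results concern models with at least two covariates, in the sense that the direction of the gradient varies with $x$ in at least two dimensions.

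The first result, Theorem 5.4, gives the exact requirement at each parameter point. Either $\nu_n\to\infty$ suffices for a chi-squared limit of the local log likelihood ratio statistic, or the critical rate is $n^{1/k}$ for an integer $k\ge2$. In the latter case $\nu_n/n^{1/k}\to\infty$ suffices, but for every $K$ the limit fails for a design on $p+1$ points with $\liminf\nu_n/n^{1/k}\ge K$. No other critical rates occur.

The second result, Theorem 6.2, shows that on a connected parameter space there are only two kinds of such models. In the first kind, a local reparametrization turns all level surfaces of all the functions $a(x,\cdot)$ into pieces of hyperplanes, and $\nu_n\to\infty$ suffices everywhere. **In every other model the critical rate is $\sqrt n$ at almost every parameter point.**

The assumption of two covariates cannot be dropped. In Section 7 we show that $\nu_n\to\infty$ suffices when there is one covariate and the components of the gradient form an extended Chebyshev system. This covers $\mu+\alpha e^{\gamma x}$ with $\alpha\gamma\ne0$, although no fixed analytic parametrization of that model makes Skovgaard's index tend to zero for all such designs. Sections 2–4 contain the setup and the statistical arguments, and Sections 8 and 9 contain examples.

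The classical limit distributions for non-linear regression assume that all eigenvalues grow at one rate (Jennrich, 1969; Wu, 1981). Sufficient conditions of the type $\nu_n/\sqrt n\to\infty$ are familiar from work on weak identification (Antoine and Renault, 2012), as is the role of curvature (Andrews and Mikusheva, 2016). Pázman and Pronzato (2006) give examples of irregular estimators under asymptotically singular designs. Rotnitzky, Cox, Bottai and Robins (2000) obtain estimation rates $n^{-1/(2k)}$ when the information is exactly singular, and the designs in Section 4 are perturbations of their situation. Chardon, Pathak and Zhivotovskiy (2026) study worst case designs within logistic regression.

What appears to be new is the converse: if none of the designs in Section 4 is available, then an analytic linearizing parametrization must exist. We also know of no earlier version of the theorem for Chebyshev systems. The geometric tools that we borrow are credited in Sections 5 and 6. All counterexamples concern a fixed true parameter point, and the design depends on that point.

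## 2 Sequences of regression models

Let $g(y;\psi)$ be a reference model with $\psi$ in an open interval $\Psi$, and put $l=\log g$. Let $X$ be the closure of a bounded connected open set $X_0\subseteq\mathbf R^d$, and let $\Theta\subseteq\mathbf R^p$ be open and connected. The function $a:X\times\Theta\to\Psi$ is analytic in a neighbourhood of $X\times\Theta$, and $\xi(x,\theta)$ is its gradient with respect to $\theta$.

A *design* is a sequence $x_1,x_2,\ldots$ in $X$. The observations $Y_i$ are independent with densities $g(y;a(x_i,\theta))$, and $\ell_n$ is the log-likelihood of the first $n$ of them. Distributions refer to a fixed point $\theta_0$. We write
$$\xi(x)=\xi(x,\theta_0),\qquad \Delta(x,\theta)=a(x,\theta)-a(x,\theta_0).$$

**Conditions 2.1.**

*(R) The reference model is analytic, with continuous Fisher information $I(\psi)=\mathrm E_\psi(l')^2=-\mathrm E_\psi l''>0$ and with $\mathrm E_\psi l'=0$. To each compact subset of $\Psi$ corresponds a constant $\rho$ such that, for $\psi$ in that set, $l(y;\cdot)$ equals its Taylor series within distance $1/\rho$ of $\psi$, and*
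$$|l^{(j)}(y;\psi)|\le j!\,\rho^jH_\psi(y)\quad(j\ge1),\qquad \mathrm E_\psi \exp H_\psi(Y)\le2. \tag{2.1}$$

*(G) The vectors $\xi(x)$, $x\in X$, are non-zero and span $\mathbf R^p$.*

*(M) For some $x\in X_0$, the vector $\xi(x)$ and its first derivatives with respect to $x$ span a space of dimension at least three.*

*(T) The set $X$ is an interval, and for each $v\neq0$ the function $\xi(x)\cdot v$ has at most $p-1$ zeros in $X$, counted with multiplicity.*

Conditions (R) and (G) are assumed throughout. Condition (R) holds, for example, for regular one-parameter exponential families. Condition (M) is our meaning of "at least two covariates"; it implies $p\ge3$ and is used in Sections 5 and 6. Condition (T) replaces it in Section 7.

Put $\psi_i=a(x_i,\theta_0)$, $I_i=I(\psi_i)$ and $H_i=H_{\psi_i}(Y_i)$. The $I_i$ are bounded away from zero and infinity. The information is
$$I^{(n)}=\sum_{i\le n}I_i\,\xi(x_i)\xi(x_i)^T ,$$
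its smallest eigenvalue is $\nu_n$, and $\|v\|_n^2=v^TI^{(n)}v$. The Euclidean norm is $|\cdot|$. Constants $C$ may change from line to line and do not depend on $n$. Notice that $\nu_n\le Cn$.

For a given parametrization, let $D_j$ be the $j$th differential of $\ell_n$ at the true point. The *index* $\lambda^{(n)}$ of Skovgaard (1990) is the smallest $\lambda$ such that
$$\bigl|\mathrm{cum}\{D_{k_1}(v_1^{k_1}),\ldots,D_{k_m}(v_m^{k_m})\}\bigr|\le(m-1)!\,\lambda^{k_1+\cdots+k_m-2}\prod_{r=1}^m k_r!\,\|v_r\|_n^{k_r} \tag{2.2}$$
for all $m\ge2$, $k_r\ge1$ and $v_r\in\mathbf R^p$. When $\nu_n\to\infty$ and $\lambda^{(n)}\to0$, Theorems 3.3 and 4.2 of [S] apply in that parametrization.

The counterexamples require a likelihood ratio statistic whose definition does not involve the index. We use
$$W_n(\delta)=2\sup\{\ell_n(\theta)-\ell_n(\theta_0):|\theta-\theta_0|\le\delta\}.$$

**Definition 2.2.** *Radii $\delta_n$ are admissible if $\delta_n\to0$ and $\delta_n^2\nu_n\to\infty$. A design is regular at $\theta_0$ if $W_n(\delta_n)$ converges in distribution to $\chi^2_p$ for some admissible radii.*

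Thus an admissible ball shrinks, but covers an increasing number of standard errors in every direction. All our limit distributions come from the following version of the argument of Chernoff (1954).

**Lemma 2.3.** *Let $\delta_n\to0$. For large $n$, let $z_{n1},\ldots,z_{nn}\in\mathbf R^q$ and a countable family of vectors $e_{nj}\in\mathbf R^n$ satisfy*
$$\sum_iI_iz_{ni}z_{ni}^T=\mathrm{Id},\qquad\max_i|z_{ni}|\to0,\qquad \varepsilon_n=\sum_j|e_{nj}|\to0 .$$
*Say that $\zeta\in\mathbf R^q$ represents $\theta$ if*
$$\bigl(\Delta(x_i,\theta)-z_{ni}\cdot\zeta\bigr)_{i\le n}=\sum_jc_je_{nj}\quad\text{with all }|c_j|\le1+|\zeta|. \tag{2.3}$$
*Assume that every $\theta$ with $|\theta-\theta_0|\le\delta_n$ has a representative, and let $S_n$ be the set of all representatives of such points. If $\mathrm{dist}(z,S_n)\to\mathrm{dist}(z,S)$ for all $z\in\mathbf R^q$, then $W_n(\delta_n)$ converges in distribution to*
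$$\sup_{\zeta\in S}\,(2Z\cdot\zeta-|\zeta|^2),\qquad Z\sim N(0,\mathrm{Id}).$$

**Proof.** Write $\Delta_i=\Delta(x_i,\theta)=z_{ni}\cdot\zeta+r_i$, and let $l_i'$ and $l_i''$ be the derivatives of $l(Y_i;\cdot)$ at $\psi_i$. Since $|\Delta_i|\le C\delta_n$, condition (R) gives
$$2\{\ell_n(\theta)-\ell_n(\theta_0)\}=\sum_i\{2l_i'\Delta_i+l_i''\Delta_i^2+O(\delta_nH_i\Delta_i^2)\}.$$
Let $b_i$ be the sum over $j$ of the absolute values of the $i$th coordinates of the $e_{nj}$. Then $|r_i|\le(1+|\zeta|)b_i$ and $\sum b_i^2\le\varepsilon_n^2$. Also $\sum|z_{ni}|^2\le C$.

Apart from a factor of at most $C(1+|\zeta|)^2$, the errors caused by deleting the $r_i$ and the last term are bounded by
$$\sum_j|(l_i')_{i\le n}\cdot e_{nj}|+\sum_iH_ib_i(2|z_{ni}|+b_i)+\delta_n\sum_iH_i(|z_{ni}|+b_i)^2 .$$
This bound does not depend on $\theta$ or $\zeta$, and its expectation is $O(\varepsilon_n+\delta_n)$. The matrix $\sum l_i''z_{ni}z_{ni}^T$ has mean $-\mathrm{Id}$, and its entries have variances $O(\max|z_{ni}|^2)$. Hence, uniformly over all points of the ball and all their representatives,
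$$2\{\ell_n(\theta)-\ell_n(\theta_0)\}=2Z_n\cdot\zeta-|\zeta|^2+o_p(1)(1+|\zeta|)^2, \tag{2.4}$$
where $Z_n=\sum l_i'z_{ni}$ converges in distribution to $Z$ by Lyapunov's theorem.

With probability tending to one, both the left side of (2.4) and $2Z_n\cdot\zeta-|\zeta|^2$ are negative whenever $|\zeta|>4|Z_n|+1$. Both vanish at $(\theta,\zeta)=(\theta_0,0)$. Therefore
$$W_n(\delta_n)=|Z_n|^2-\mathrm{dist}(Z_n,S_n)^2+o_p(1).$$
The distance functions are 1-Lipschitz, so they converge uniformly on compact sets, and the result follows. ∎

## 3 Sufficient growth of the information

In a generalized linear model the surfaces $\{\theta:\Delta(x,\theta)=0\}$ are hyperplanes. In this section we measure how nearly this can be achieved by a reparametrization, and we derive a sufficient growth rate.

A *chart* is an analytic map $\theta=\varphi(\eta)$, defined near $0\in\mathbf R^p$, with $\varphi(0)=\theta_0$ and $D\varphi(0)=\mathrm{Id}$. The normalization is harmless because invertible linear maps preserve the index. In a chart we expand
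$$\Delta(x,\varphi(\eta))=\sum_{j\ge1}A_j(x,\eta),\qquad A_1(x,\eta)=\xi(x)\cdot\eta, \tag{3.1}$$
where $A_j$ is a homogeneous polynomial of degree $j$ in $\eta$.

**Definition 3.1.** *Let $2\le k\le\infty$. A chart is flat to order $k$ if $A_j(x,v)=0$ whenever $j<k$, $x\in X$ and $\xi(x)\cdot v=0$. The flatness $k(\theta_0)$ is the supremum of the orders to which some chart is flat.*

Every chart is flat to order 2. The definition does not say that the supremum is attained when it is infinite; under (M) this will be proved in Section 5.

**Theorem 3.2.** *Consider a chart that is flat to order $k$. For every design with $\nu_n>0$, the index in this chart satisfies*
$$\lambda^{(n)}\le C\tau_n,\qquad\tau_n=\nu_n^{-1/2}(n/\nu_n)^{1/(2k-2)}, \tag{3.2}$$
*where $C$ does not depend on the design and $\tau_n=\nu_n^{-1/2}$ for $k=\infty$.*

*If $k<\infty$, every design with $\nu_n/n^{1/k}\to\infty$ is regular. If $k=\infty$, every design with $\nu_n\to\infty$ is regular, and any admissible radii may be used.*

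**Proof.** By compactness and Cauchy's inequalities, the coefficients of $A_j(x,\cdot)$ are bounded by $C^j$ uniformly in $x$. For $j<k$ put $h=\xi(x)/|\xi(x)|^2$. Flatness gives $A_j(x,\eta)=(\xi(x)\cdot\eta)U_j(x,\eta)$, where
$$U_j(x,\eta)=\int_0^1D_\eta A_j\bigl(x,\eta-t(\xi(x)\cdot\eta)h\bigr)(h)\,dt .$$
By (G), the coefficients of $U_j$ are also bounded by $C^j$.

Let $\|v\|_n=1$, so that $|v|\le\nu_n^{-1/2}\le C\tau_n$. The numbers $b_i(v)=|\xi(x_i)\cdot v|+n^{-1/2}$ satisfy
$$b_i(v)\le C\tau_n,\qquad\sum_i b_i(v)^2\le C. \tag{3.3}$$
Moreover, $|A_j(x_i,v)|\le C^j\tau_n^{j-1}b_i(v)$ for all $j$. For $j<k$ this follows from the factorization. For $j\ge k$ it follows from the identity $\nu_n^{-k/2}=\tau_n^{k-1}n^{-1/2}$.

Insert (3.1) into the Taylor series of $l$. The contribution of $Y_i$ to $D_j(v^j)/j!$ is bounded in absolute value by
$$H_i\sum_{r=1}^j\rho^r\binom{j-1}{r-1}C^j\tau_n^{j-r}b_i(v)^r\le H_i\,C^j\tau_n^{j-1}b_i(v),$$
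with a larger constant on the right.

Since $\mathrm EH_i^r\le r!$, a joint cumulant of $m$ variables dominated by $H_i$ is bounded by
$$\sum_\pi(|\pi|-1)!\prod_{B\in\pi}|B|!\le2^{m-1}m!\le4^m(m-1)!,$$
where $\pi$ runs through the partitions of $\{1,\ldots,m\}$. Cumulants add over the observations, and (3.3) gives $\sum_i\prod_rb_i(v_r)\le C^m\tau_n^{m-2}$ when all $\|v_r\|_n=1$. With $N=\sum k_r$, the left side of (2.2) is therefore at most
$$(m-1)!\,C^N\tau_n^{N-2}\prod k_r!.$$
For $N\ge3$ and $C\geq 1$ we have $C^N\le(C^3)^{N-2}$. For $N=2$, (2.2) is the Cauchy–Schwarz inequality. This proves (3.2).

For the remaining assertions apply Lemma 2.3 with
$$z_{ni}=(I^{(n)})^{-1/2}\xi(x_i),\qquad\zeta=(I^{(n)})^{1/2}\eta, \tag{3.4}$$
where $\theta=\varphi(\eta)$ and $|\eta|\le2\delta_n$. The difference in (2.3) has coordinates
$$(z_{ni}\cdot\zeta)\sum_{2\le j<k}U_j(x_i,\eta)+\sum_{j\ge k}A_j(x_i,\eta).$$
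Expand this in the monomials $\zeta_r\eta^\alpha$ and $\eta^\alpha$. Take as the $e_{nj}$ their coefficient vectors multiplied by $(2\delta_n)^{|\alpha|}$. Then
$$\varepsilon_n\le C(\delta_n+\sqrt n\,\delta_n^k),$$
where the last term is absent for $k=\infty$. If $k<\infty$ and $\nu_n/n^{1/k}\to\infty$, there are admissible radii with $\sqrt n\,\delta_n^k\to0$. Finally, $S_n$ eventually contains the ball of radius $\delta_n\sqrt{\nu_n}/2$, so $S=\mathbf R^p$ and the limit is $\chi_p^2$. ∎

## 4 Designs for which the chi-squared limit fails

The idea of the construction is as follows. Many observations at $p-1$ covariate values confine the parameter to a curve. Suppose that the regression function at one more covariate value changes like $t^k$ along this curve. Observations there add no Fisher information in the direction of the curve, but $n$ of them detect a displacement of size $n^{-1/(2k)}$. We then supply Fisher information on exactly that scale.

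**Definition 4.1.** *Let $u_0,\ldots,u_{p-1}\in X$, with $\xi(u_1),\ldots,\xi(u_{p-1})$ linearly independent. Let $\theta(t)$, with $\theta(0)=\theta_0$ and $\theta'(0)\neq0$, be an analytic parametrization of the curve*
$$\Delta(u_1,\theta)=\cdots=\Delta(u_{p-1},\theta)=0.$$
*The points form an obstruction of order $k$, where $2\le k<\infty$, if $\Delta(u_0,\theta(t))$ has a zero of exact order $k$ at $t=0$.*

**Theorem 4.2.** *Assume that there is an obstruction of order $k$. For every $K$ there is a design on $p+1$ points, with $\liminf\nu_n/n^{1/k}\ge K$, such that:*

*(1) For all admissible radii, $W_n(\delta_n)$ converges to one and the same distribution, whose mean is strictly greater than $p$. In particular the design is not regular.*

*(2) In every chart, $\liminf\lambda^{(n)}>0$.*

**Proof.** Choose $u_p$ such that $\xi(u_1),\ldots,\xi(u_p)$ is a basis. Then $s=(\Delta(u_j,\theta))_{1\le j<p}$ and $t=\Delta(u_p,\theta)$ are local coordinates. For some $\beta\in\mathbf R^{p-1}$ and $b\ne0$,
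$$\Delta(u_0,\theta)=\beta\cdot s+bt^k+O\{|s|(|s|+|t|)+|t|^{k+1}\}. \tag{4.1}$$

Let $J_j$ be the sum of the $I_i$ over those $i\le n$ for which $x_i=u_j$. Given $L>0$, choose a design on $u_0,\ldots,u_p$ such that
$$J_j\sim c_0n\quad(0\le j<p),\qquad J_p\sim Ln^{1/k},$$
where $1/c_0=\sum_{j=0}^{p-1}1/I(a(u_j,\theta_0))$. For large $n$ we have $\nu_n\ge c_1J_p$, with $c_1>0$ independent of $L$. The tangent $v=\theta'(0)$ is orthogonal to $\xi(u_0),\ldots,\xi(u_{p-1})$. Hence $\|v\|_n^2$ and $\nu_n$ are both of exact order $n^{1/k}$.

Apply Lemma 2.3 with $q=p+1$ and all $e_{nj}=0$. When $x_i=u_j$, let $z_{ni}$ be $J_j^{-1/2}$ times the $j$th unit vector. The unique representative of $\theta$ has coordinates $\zeta_j=\sqrt{J_j}\,\Delta(u_j,\theta)$.

If $\zeta$ stays bounded, then $s=O(n^{-1/2})$ and $t=O(n^{-1/(2k)})$, so the remainder in (4.1) is $o(n^{-1/2})$. Conversely, by admissibility every fixed value of $(\zeta_1,\ldots,\zeta_p)$ is eventually attained within the ball of radius $\delta_n$. The lemma therefore applies with
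$$S=\{\zeta:\ \zeta_0=\beta\cdot(\zeta_1,\ldots,\zeta_{p-1})+\sqrt{c_0}\,bL^{-k/2}\zeta_p^k\}.$$
An orthogonal transformation maps $S$ onto $\mathbf R^{p-1}\times\{(t,ct^k):t\in\mathbf R\}$, where
$$c=\sqrt{c_0}\,bL^{-k/2}(1+|\beta|^2)^{-1/2}\neq0.$$
Thus the limit is the sum of a $\chi^2_{p-1}$ variable and an independent variable
$$T_c=\sup_t\,\{2Z_1t-t^2+2cZ_2t^k-c^2t^{2k}\}, \tag{4.2}$$
where $Z_1$ and $Z_2$ are independent standard normal variables.

Insert $t=Z_1+ckZ_2Z_1^{k-1}$ in (4.2). The expectation of the resulting expression is a polynomial in $c$, and we obtain
$$\begin{aligned}\mathrm ET_c&\ge1+c^2\{k^2\,\mathrm EZ_1^{2k-2}-\mathrm EZ_1^{2k}\}+O(|c|^3)\\&=1+c^2(k-1)^2\,\mathrm EZ_1^{2k-2}+O(|c|^3).\end{aligned}$$
This exceeds one for large $L$. Taking also $c_1L\ge K$ proves (1).

Now fix a chart. There is a least $j$ such that $A_j(u_r,v)\neq0$ for some $r<p$, and $2\le j\le k$, because otherwise (4.1) would fail along the image under $\varphi$ of the line through $v$. Each observation at $u_r$ contributes $j!\,A_j(u_r,v)\,l_i'$ to $D_j(v^j)$. The variance of $D_j(v^j)$ is therefore at least a positive multiple of $n$, while $\|v\|_n^{2j}=O(n^{j/k})=O(n)$. Assertion (2) follows from (2.2) with $m=2$ and $k_1=k_2=j$. ∎

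Notice that the discrepancy need not be small. The limit based on (4.2) was derived for every $L>0$. If $k$ is even and $L\to0$, the curve tends to a half-line, and the limit distribution approaches an equal mixture of $\chi^2_{p-1}$ and $\chi^2_p$.

The last step of the proof also shows that the choice of chart in Theorem 3.2 matters.

**Lemma 4.3.** *If a chart is not flat to order 3, there is a design with $\liminf\nu_n/\sqrt n>0$ for which the index in that chart stays away from zero.*

**Proof.** Choose $u$ and $v$ with $\xi(u)\cdot v=0$ and $A_2(u,v)\ne0$. Take about $\sqrt n$ observations at each of $p-1$ points whose gradients complete $\xi(u)$ to a basis, and take the rest at $u$. Then $\|v\|_n^4=O(n)$, while the variance of $D_2(v^2)$ is at least a positive multiple of $n$. ∎

## 5 The critical rate at a given point

Theorem 3.2 uses a single chart for all covariate values, whereas an obstruction involves only $p$ of them. We now show that under (M) the two bounds nevertheless agree. The main step is to prove that corrections chosen separately for each direction $v$ fit together to form a polynomial. For curves through a point in the plane such rectifiability is an additional restriction, cf. Khovanskii (1980). Here it is forced by the following supply of covariate values.

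**Lemma 5.1.** *Under (M) there are non-empty open sets $V,V'\subseteq\mathbf R^p$, with $V$ containing a unit vector $v_0$, such that:*

*(1) There are analytic maps $u_1,\ldots,u_{p-1}:V\to X_0$ for which the vectors $\xi(u_i(v))$ form a basis of $v^\perp$.*

*(2) Any $v\in V$ and $w\in V'$ are linearly independent, and $\{v,w\}^\perp$ is spanned by vectors of the form $\xi(x)$.*

**Proof.** After renumbering the covariates, (G) and (M) show that
$$\det\{\xi(y_1),\partial_1\xi(y_1),\partial_2\xi(y_1),\xi(y_2),\ldots,\xi(y_{p-2})\}$$
is not identically zero on $X_0^{p-2}$. A non-zero analytic function on a connected open set is non-zero on a dense open subset. We can therefore choose $u_1,\ldots,u_{p-1}\in X_0$ with independent gradients, such that this determinant is non-zero for every ordered selection of $p-2$ of them. Let $v_0$ be a unit vector orthogonal to the $p-1$ gradients.

The gradients of any selection have as orthogonal complement a plane containing $v_0$. By the determinant condition, the projection of $\xi(x)$ onto this plane has a differential of rank two at each selected point. In particular, $x\mapsto\xi(x)\cdot v_0$ has a non-zero differential at every $u_i$, and (1) follows from the implicit function theorem.

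Let $v_0,w_0$ span the plane belonging to $u_1,\ldots,u_{p-2}$. For $(v,w)$ near $(v_0,w_0)$, the same theorem gives a solution of $\xi(x)\cdot v=\xi(x)\cdot w=0$ near each of these $p-2$ points. Their gradients remain independent, which proves (2). ∎

**Lemma 5.2.** *Suppose that some chart is flat to order $k<\infty$. Then there is no obstruction of order less than $k$. If there is none of order $k$ either, then in this chart*
$$A_k(u_0,v)=\sum_{i=1}^{p-1}\beta_iA_k(u_i,v) \tag{5.1}$$
*whenever $\xi(u_1),\ldots,\xi(u_{p-1})$ is a basis of $v^\perp$ and $\xi(u_0)=\sum\beta_i\xi(u_i)$.*

**Proof.** Every obstruction is a configuration of this kind, with $v=\theta'(0)$. Given such a configuration, choose $w$ with $\xi(u_i)\cdot w=A_k(u_i,v)$ for $1\le i<p$. For $0\le i<p$, flatness gives
$$\Delta\bigl(u_i,\varphi(tv-t^kw)\bigr)=t^k\{A_k(u_i,v)-\xi(u_i)\cdot w\}+O(t^{k+1}).$$
The bracket vanishes for $i\ge1$. Hence the curve in Definition 4.1 can be parametrized as $\varphi(tv-t^kw)+O(t^{k+1})$. Along it, $\Delta(u_0,\cdot)$ is $O(t^k)$, and the coefficient of $t^k$ is the difference between the two sides of (5.1). ∎

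We shall use the following elementary fact several times. If a polynomial map $P:\mathbf R^r\to\mathbf R^r$, $r\ge2$, satisfies $y\wedge P(y)=0$, then $P(y)=\sigma(y)y$ for a polynomial $\sigma$. Indeed, the identity $y_1P_2=y_2P_1$ between the coordinates shows that $y_1$ divides $P_1$.

**Lemma 5.3.** *Assume (M) and the property (5.1). Then there is a homogeneous polynomial map $Q:\mathbf R^p\to\mathbf R^p$ of degree $k$ such that*
$$A_k(x,v)=\xi(x)\cdot Q(v)\quad\text{whenever }x\in X\text{ and }\xi(x)\cdot v=0. \tag{5.2}$$

**Proof.** Use orthonormal coordinates with $v_0=(0,\ldots,0,1)$, and shrink $V$ so that $v_p\ne0$ on $V$. The equations
$$\xi(u_i(v))\cdot F(v)=A_k(u_i(v),v)\quad(1\le i<p),\qquad F_p(v)=0,$$
define an analytic map $F:V\to\mathbf R^p$. By (5.1), it satisfies (5.2) in place of $Q$ for $v\in V$.

Let $v\in V$ and $w\in V'$, and suppose that $\xi(x)$ is orthogonal to both. For small $s$,
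$$\xi(x)\cdot F(v+sw)=A_k(x,v+sw),$$
and the right side is a polynomial in $s$ of degree at most $k$. Thus $D^{k+1}F(v)(w^{k+1})$ is orthogonal to $\xi(x)$. By Lemma 5.1 (2),
$$v\wedge w\wedge D^{k+1}F(v)(w^{k+1})=0. \tag{5.3}$$
This identity is polynomial in $w$, so it holds for all $w\in\mathbf R^p$.

Write $v=(y,1)$, $w=(h,0)$ and $F(y,1)=(P(y),0)$, with $y,h\in\mathbf R^{p-1}$. Then (5.3) becomes
$$h\wedge D^{k+1}P(y)(h^{k+1})=0. \tag{5.4}$$
Each homogeneous term $P^{[j]}$ of the Taylor series of $P$ at zero satisfies (5.4) separately. For $j\ge k+1$, the choice $h=y$ gives $y\wedge P^{[j]}(y)=0$. Since $p-1\ge2$, it follows that $P^{[j]}(y)=\sigma_j(y)y$, with $\sigma_j$ homogeneous of degree $j-1$. Substitution in (5.4) yields
$$D^{k+1}\sigma_j(y)(h^{k+1})\;h\wedge y=0 .$$
Hence $D^{k+1}\sigma_j=0$, so that $\sigma_j=0$ for $j\ge k+2$.

It follows that $F(y,1)-\sigma_{k+1}(y)(y,1)$ is a polynomial in $y$ of degree at most $k$. Let $Q$ be its homogeneous extension of degree $k$. Subtracting a multiple of $v$ does not affect (5.2), so (5.2) holds for all $v$ in an open cone around $v_0$.

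By (G), the set $\{(x,v):x\in X_0,\ \xi(x)\cdot v=0\}$ is an analytic vector bundle over $X_0$, and hence a connected analytic manifold. We have proved (5.2) on a non-empty open subset of it. The identity extends to the whole bundle by analyticity, and to $x\in X$ by continuity. ∎

**Theorem 5.4.** *Assume (R), and assume (G) and (M) at $\theta_0$. Then $k=k(\theta_0)$ is the smallest order of an obstruction, and is infinite if there is none. There is a chart that is flat to order $k$, also when $k=\infty$. Furthermore:*

*(1) If $k<\infty$, every design with $\nu_n/n^{1/k}\to\infty$ is regular, and its index in this chart tends to zero.*

*(2) If $k<\infty$, then for every $K$ there is a design on $p+1$ points with $\liminf\nu_n/n^{1/k}\ge K$ that is not regular, and whose index does not tend to zero in any chart.*

*(3) If $k=\infty$, every design with $\nu_n\to\infty$ is regular, and its index in this chart is $O(\nu_n^{-1/2})$.*

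**Proof.** Fix $x_*$ with $\xi(x_*)\cdot v_0\ne0$. Starting from $\varphi_2(\eta)=\theta_0+\eta$, we construct charts $\varphi_j$ that are flat to order $j$ and satisfy
$$\Delta(x_*,\varphi_j(\eta))=\xi(x_*)\cdot\eta+O(|\eta|^j). \tag{5.5}$$

Suppose that $\varphi_j$ has been constructed and that there is no obstruction of order $j$. Lemmas 5.2 and 5.3 provide a polynomial $Q_j$ satisfying (5.2) for $A_j$. In particular,
$$A_j(x_*,\eta)-\xi(x_*)\cdot Q_j(\eta)=(\xi(x_*)\cdot\eta)\,U(\eta)$$
for a homogeneous polynomial $U$. Adding $U(\eta)\eta$ to $Q_j$ preserves (5.2) and makes the left side zero. Now put $\varphi_{j+1}=\varphi_j-Q_j$. This leaves the terms of degree less than $j$ in (3.1) unchanged and replaces $A_j$ by $A_j-\xi\cdot Q_j$. Thus $\varphi_{j+1}$ has the required properties.

If the construction stops at $j$, there is an obstruction of order $j$. By Lemma 5.2 there is none of smaller order, and no chart is flat to order $j+1$. Hence $k(\theta_0)=j$.

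If it never stops, there is no obstruction, and we must prove that $\theta_0+\eta-\sum_jQ_j(\eta)$ converges near zero. Consider the $p$ equations
$$\Delta(u_i(v),\theta)=0\quad(1\le i<p),\qquad\Delta(x_*,\theta)=t\,\xi(x_*)\cdot v .$$
Their Jacobian with respect to $\theta$ is invertible at $(t,v,\theta)=(0,v_0,\theta_0)$, so they have an analytic solution $\theta=G(t,v)$. By flatness and (5.5), $\varphi_j(tv)$ solves them up to $O(t^j)$. Therefore $G(t,v)=\varphi_j(tv)+O(t^j)$ for every $j$, and $-Q_j(v)$ is the coefficient of $t^j$ in $G(t,v)$.

The function $G$ extends holomorphically to a complex neighbourhood of $(0,v_0)$. Cauchy's inequalities give $|Q_j(v)|\le C^j$ on a complex ball $|v-v_0|\le r$. For a complex unit vector $h$, homogeneity shows that $Q_j(h)$ is the coefficient of $s^j$ in $Q_j(v_0+sh)$. Hence $|Q_j(h)|\le(C/r)^j$. The series converges and defines a chart that is flat to infinite order.

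Assertions (1)–(3) now follow from Theorems 3.2 and 4.2. ∎

## 6 Implicitly linear models

The chart in Theorem 5.4 straightens only the level surfaces through $\theta_0$. We now let this point vary.

**Definition 6.1.** *The model is implicitly linear if every point of $\Theta$ has a neighbourhood with analytic coordinates in which, for all $x\in X$, each connected component of each level set of $a(x,\cdot)$ lies in a hyperplane.*

Generalized linear models have this property. To recognize it we use a connection for which the level surfaces are totally geodesic. This device is used for finite webs of hypersurfaces by Pirio (2008) and by Goldberg and Lychagin (2008). The curvature calculation below is a form of the axiom of planes of Cartan (1928).

We need the following theorem of Weyl (1921); see also Eisenhart (1927). Consider a torsion-free connection in dimension at least three, and suppose that at each point its curvature has the form
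$$R(u,v)w=P(v,w)u-P(u,w)v+\{P(v,u)-P(u,v)\}w \tag{6.1}$$
for some bilinear form $P$. This means that its projective curvature tensor vanishes. Then there are local coordinates in which all geodesics are straight lines, and they may be taken analytic if the connection is analytic.

**Theorem 6.2.** *Assume (R), and assume (G) and (M) at every point of the connected open set $\Theta$. Exactly one of the following assertions is true.*

*(1) The model is implicitly linear, and $k(\theta_0)=\infty$ everywhere. At every $\theta_0$, every design with $\nu_n\to\infty$ is regular.*

*(2) We have $k(\theta_0)=2$ outside a relatively closed set of Lebesgue measure zero. At each such $\theta_0$, every design with $\nu_n/\sqrt n\to\infty$ is regular, but for every $K$ some design on $p+1$ points with $\liminf\nu_n/\sqrt n\ge K$ is not.*

**Proof.** Write the quadratic term of a chart at $\theta$ as $-\frac12\Gamma(\eta,\eta)$, where $\Gamma$ is a symmetric bilinear map into $\mathbf R^p$. Then $k(\theta)\ge3$ if and only if some $\Gamma$ satisfies
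$$D_\theta^2a(x,\theta)(v,v)=\xi(x,\theta)\cdot\Gamma(v,v)\quad\text{whenever }\xi(x,\theta)\cdot v=0. \tag{6.2}$$
By Lemma 5.1 (1), a solution of the corresponding homogeneous system satisfies $v\wedge\Gamma(v,v)=0$ on an open set, and hence for all $v$. Conversely, every such $\Gamma$ solves the homogeneous system. Its solution space is therefore independent of $\theta$. Restrict $\Gamma$ to a fixed complement of that space, of dimension $N$, say.

Write $v$ as the orthogonal projection of $h\in\mathbf R^p$ onto $\xi(x,\theta)^\perp$. Then (6.2) is a system of linear equations indexed by $(x,h)$. Its coefficients are analytic in $\theta$, and its rank is $N$ everywhere. It is solvable exactly where all minors of size $N+1$ of the augmented system vanish. If one of these minors is not identically zero, the set $\{k(\theta)\ge3\}$ is closed and has measure zero. Assertion (2) then follows from Theorem 5.4.

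Otherwise (6.2) has a unique solution $\Gamma_\theta$ in the complement for each $\theta$, and it is analytic by Cramer's rule. Use it as the Christoffel symbols of a torsion-free connection $\nabla$. By polarization of (6.2), if two vector fields are tangent to the level surfaces of $a(x,\cdot)$, then so is the covariant derivative of one along the other. These surfaces are thus totally geodesic, and $R(v,w)w$ is orthogonal to $\xi(x,\theta)$ whenever $v$ and $w$ are. By Lemma 5.1 (2),
$$v\wedge w\wedge R(v,w)w=0$$
on an open set of pairs $(v,w)$, and hence for all pairs.

For $w\neq0$, the map $v\mapsto R(v,w)w$ therefore induces a map on $\mathbf R^p/\mathbf Rw$ for which every non-zero vector is an eigenvector. This map is a scalar $q(w)$, and taking traces shows that $q$ is a quadratic form. The polynomial $R(v,w)w-q(w)v$ is parallel to $w$, so it equals $-B(v,w)w$ for a bilinear form $B$. The choice $v=w$ gives $q(w)=B(w,w)$.

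Put $P(v,w)=\{2B(v,w)+B(w,v)\}/3$. The difference between the two sides of (6.1) is then skew in $u,v$ and vanishes for $v=w$. It is consequently skew in all three arguments. Its cyclic sum is zero by the first Bianchi identity, so the difference itself is zero.

Weyl's theorem now gives coordinates in which the geodesics are straight lines. In these coordinates a connected totally geodesic hypersurface lies in a hyperplane, so the model is implicitly linear.

Finally, in any implicitly linear model the coordinates of Definition 6.1 give, after an affine normalization, a chart that is flat to infinite order. This proves the rest of (1) and shows that (1) and (2) exclude each other. ∎

Notice how little is needed to force the first alternative. It is enough that, on some set of parameter points of positive measure, all designs on $p+1$ points with $\liminf\nu_n/\sqrt n>0$ are regular. The index then tends to zero, in the coordinates of Definition 6.1, at every point and for every design with $\nu_n\to\infty$. In this sense the method of [S], applied in the right parametrization, reaches every model in Theorem 6.2 for which divergence of the information is sufficient.

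## 7 Models with one covariate

With one covariate, Lemma 5.1 is not available. Under (T) we can instead match the zeros of $\Delta(\cdot,\theta)$ with those of a linear model. The matching need not be analytic at $\theta_0$, but Lemma 2.3 does not require that. By an ellipse we mean a closed elliptical region in the complex plane with foci at the endpoints of $X$.

**Lemma 7.1.** *Under (T) there are an ellipse $\mathcal E$ and a constant $C$ with the following property. Call $\theta$ and $\eta$ matched if $\frac12|\eta|\le|\theta-\theta_0|\le2|\eta|$ and*
$$\Delta(x,\theta)=\{1+\epsilon(x)\}\,\xi(x)\cdot\eta,\qquad x\in X,$$
*for a function $\epsilon$ that is holomorphic on $\mathcal E$ and bounded there by $C|\eta|$. Then every $\theta$ near $\theta_0$ is matched with some $\eta$, and every small $\eta$ is matched with some $\theta$.*

**Proof.** Fix a unit vector $v_0$, and let $f=\xi\cdot v_0$ have $r\le p-1$ zeros in $X$. Choose an ellipse $\mathcal E$ so thin that $a$ is holomorphic near $\mathcal E\times\{\theta_0\}$ and $f$ has no further zeros in $\mathcal E$. The function
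$$F_{t,v}(x)=\Delta(x,\theta_0+tv)/t,\qquad F_{0,v}=\xi\cdot v,$$
is analytic in $(t,v)$. For real $(t,v)$ near $(0,v_0)$ it has $r$ zeros in $\mathcal E$. They are determined by their power sums
$$c_j(t,v)=\frac1{2\pi i}\oint_{\partial\mathcal E}x^j\,\frac{F_{t,v}'(x)}{F_{t,v}(x)}\,dx,\qquad1\le j\le r,$$
which are real and analytic.

At $(0,v_0)$, the derivative of $c_j$ with respect to $v$ in the direction $h$ is
$$-\frac j{2\pi i}\oint_{\partial\mathcal E}x^{j-1}\,\frac{\xi(x)\cdot h}{f(x)}\,dx .$$
The sum of the principal parts of $(\xi\cdot h)/f$ is a rational function with denominator of degree at most $r$. If all $r$ integrals vanish, it is $O(|x|^{-r-1})$ at infinity and hence zero. Then $\xi\cdot h$ vanishes at the zeros of $f$, with multiplicity. Such vectors $h$ form a space of dimension at most $p-r$, because otherwise we could impose $p-r$ further zeros and contradict (T). Thus $D_vc(0,v_0)$ has rank $r$.

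Choose a linear map $\Pi:\mathbf R^p\to\mathbf R^{p-r}$ that is injective on the kernel of this differential. Near $(t,v,w)=(0,v_0,v_0)$, the equations
$$c(t,v)=c(0,w),\qquad\Pi v=\Pi w$$
can be solved both for $w$ and for $v$, and the solutions satisfy $|v-w|\le C|t|$.

The functions $F_{t,v}$ and $\xi\cdot w$ then have the same zeros in $\mathcal E$. They differ by $O(t)$ and are bounded away from zero on $\partial\mathcal E$. By the maximum principle their ratio is $1+O(t)$ on $\mathcal E$. Hence $\theta_0+tv$ and $tw$ are matched. Finitely many of these neighbourhoods of vectors $v_0$ cover the unit sphere, and we take the smallest of the corresponding ellipses. ∎

**Theorem 7.2.** *Assume (R), and assume (G) and (T) at $\theta_0$. For every design with $\nu_n\to\infty$ and all admissible radii, $W_n(\delta_n)$ converges in distribution to $\chi^2_p$.*

**Proof.** Use (3.4), with $\eta$ matched to $\theta$. The difference in (2.3) has coordinates $\epsilon(x_i)\,z_{ni}\cdot\zeta$. Expand $\epsilon$ in the Chebyshev polynomials $T_j$ of the interval $X$, which are bounded by one on $X$. By the usual Cauchy estimate on an ellipse, the $j$th coefficient is bounded by $C\delta_n\omega^{-j}$, where $\omega>1$ depends only on $\mathcal E$.

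Thus (2.3) holds with the vectors
$$C\delta_n\omega^{-j}\bigl(T_j(x_i)[z_{ni}]_r\bigr)_{i\le n},\qquad j\ge0,\quad1\le r\le p,$$
and $\varepsilon_n=O(\delta_n)$. Since every small $\eta$ is matched with some $\theta$, the set $S_n$ eventually contains the ball of radius $\delta_n\sqrt{\nu_n}/2$. Lemma 2.3 applies with $S=\mathbf R^p$. ∎

## 8 Exponential regression functions

Consider first the three-parameter function mentioned at the end of [S],
$$a=\mu+\alpha e^{\gamma x},\qquad\alpha\gamma\ne0, \tag{8.1}$$
on any compact interval and with any reference model satisfying (R). Here $\xi=(1,e^{\gamma x},\alpha xe^{\gamma x})$. The derivative of a non-constant function $\xi\cdot v$ has at most one zero, so (T) holds by Rolle's theorem. Every design with $\nu_n\to\infty$ is therefore regular.

The flatness is nevertheless only 2. The vector $v=(-\alpha xe^{\gamma x},0,1)$ is orthogonal to $\xi(x)$, and for this vector the left side of (6.2) is $\alpha x^2e^{\gamma x}$. The right side is a linear combination of functions $x^ie^{j\gamma x}$ with $i\le j$, so equality on an interval is impossible. By Lemma 4.3, no fixed chart makes the index tend to zero for all designs with $\nu_n\to\infty$. This shows that (M) cannot be omitted from Theorems 5.4 and 6.2.

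Now add a linear term in a second covariate,
$$a=\mu+\alpha e^{\gamma x}+\beta x',\qquad\alpha\gamma\neq0, \tag{8.2}$$
with $(x,x')$ in a rectangle. Conditions (G) and (M) hold. The same calculation, with $x'$ fixed and a fourth coordinate zero in $v$, gives flatness 2. Thus one linear term raises the requirement from $\nu_n\to\infty$ to $\nu_n/\sqrt n\to\infty$.

For the function $\mu+e^{\gamma x}$ of [S, (14.8)], with $\gamma\neq0$, the answer depends on the interval. The gradient is $(1,xe^{\gamma x})$. If $-1/\gamma\notin X$, then (T) holds and $\nu_n\to\infty$ suffices.

If $-1/\gamma$ is an interior point of $X$, there are points $u_0\ne u_1$ with $u_0e^{\gamma u_0}=u_1e^{\gamma u_1}\ne0$. For $v=(-u_0e^{\gamma u_0},1)$, the two sides of (5.1) with $k=2$ differ by $\frac12(u_0-u_1)u_0e^{\gamma u_0}$. These points form an obstruction of order 2. Theorems 3.2 and 4.2, which do not use (M), show that the critical rate is $\sqrt n$. We have not treated the case where $-1/\gamma$ is an endpoint.

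## 9 Rational and polynomial regression functions

The first alternative in Theorem 6.2 includes models that are not covered by a direct application of [S, Theorem 12.1]. Let
$$a=\frac{\theta_1+\theta_2x}{1+\theta_3x'} \tag{9.1}$$
on a rectangle where the numerator and denominator are positive. The gradient is proportional to $(1,x,-ax')$, so (G) and (M) hold. The equation $a=\psi$ is linear in $\theta$. Hence the model is implicitly linear, and $\lambda^{(n)}=O(\nu_n^{-1/2})$ for all designs. On the other hand,
$$D^2a(v,v)=-\frac{2v_3x'}{1+\theta_3x'}\,Da(v)$$
is not bounded by a multiple of $Da(v)^2$ when $x'\ne0$. The constant in [S, (12.5)] is then infinite.

Finally, all the rates in Theorem 5.4 occur. For an integer $k\ge2$, consider
$$a=\theta_1+\theta_2x+\theta_3x'+\theta_3^kx^2 \tag{9.2}$$
on a rectangle, at a point with $\theta_3=0$. The gradient there is $(1,x,x')$, and the chart $\theta_0+\eta$ is flat to order $k$. Take three distinct covariate points with a common value of $x'$, and let $v=(-x',0,1)$. Then $A_k=x^2$, which is not affine on the three points, so (5.1) fails. The points form an obstruction of order $k$, and the critical rate is exactly $n^{1/k}$.

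## References

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* **84**, 1249–1264.

Antoine, B. and Renault, E. (2012). Efficient minimum distance estimation with multiple rates of convergence. *J. Econometrics* **170**, 350–367.

Cartan, É. (1928). *Leçons sur la géométrie des espaces de Riemann.* Gauthier-Villars, Paris.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25**, 573–578.

Eisenhart, L. P. (1927). *Non-Riemannian Geometry.* American Mathematical Society, New York.

Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. *Ann. Statist.* **13**, 342–368.

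Goldberg, V. V. and Lychagin, V. V. (2008). Geodesic webs of hypersurfaces. arXiv:0812.2126.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* **40**, 633–643.

Khovanskii, A. G. (1980). Rectification of circles. *Sibirsk. Mat. Zh.* **21**, 221–226.

Pázman, A. and Pronzato, L. (2006). On the irregular behavior of LS estimators for asymptotically singular designs. *Statist. Probab. Lett.* **76**, 1089–1096.

Pirio, L. (2008). Sur la linéarisation des tissus. arXiv:0811.1810.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* **6**, 243–284.

Skovgaard, I. M. (1990). *Analytic Statistical Models.* IMS Lecture Notes–Monograph Series 15, Hayward.

Weyl, H. (1921). Zur Infinitesimalgeometrie: Einordnung der projektiven und der konformen Auffassung. *Göttinger Nachrichten*, 99–112.

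Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.* **9**, 501–513.
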